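# Beyond the perceptron: exponential scaling for gradient descent on two-layer networks via teacher-guided data pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorscher et al. predicted, from a replica calculation for the perceptron, that pruning with a perfect probe can replace power law scaling by exponential scaling. They also asked whether compute can be saved. We prove results of both kinds for two-layer ReLU classifiers trained by full-batch gradient descent on all weights, with a specific Gaussian initialization and step-size schedule. Our pruner knows the teacher's weights. It can only delete examples from an i.i.d. pool, and it does not see the student's random seed.

First, for Gaussian inputs and any nondegenerate teacher with $k$ hidden units, a student of width $O(k\log k)$ reaches test error $e^{-cn}$ from $n$ retained examples in $O(n\log n)$ steps. The rate $c$ depends on the teacher, and the initialization scales and step sizes are exponential in $n$. On random data the minimax error is at least of order $1/n$.

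Second, for any bounded, anti-concentrated input distribution and any two-layer probe, an efficiently computable pruning score lets gradient descent nearly match the probe's margin error in polynomial time. This covers tasks that are exponentially hard for statistical query algorithms on random data. For noiseless smoothed parities, deleting a vanishing fraction of the examples suffices.

## 1 Introduction

The test error of a neural network typically falls as a power of the number of training examples [2], so each fixed relative improvement multiplies the cost of training. Sorscher et al. [1] proposed pruning as a way out. For a perceptron, with examples ranked by a probe equal to the teacher, their calculation predicts at least exponential decay of error in the pruned dataset size. They observed better than power law scaling in deep networks and asked whether pruning also beats compute scaling laws [1, App. C]. They further proposed *foundation datasets*, pruned once at high cost and then used to train many models.

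A perceptron has no features to learn, and training it is a convex problem. With a hidden layer, it is no longer enough for a subset to determine the teacher. Gradient descent has to find the teacher, from a random start that the pruner cannot know. On random data this is believed to be intractable in general.

Is exponential scaling possible for a network that must learn its features? How much computation can deleting examples save? Our contributions are:

1. **Exponential scaling in data and superpolynomial scaling in compute.** For Gaussian inputs and a known nondegenerate two-layer teacher, the pool contains a subset on which gradient descent reaches error $\varepsilon$ using $O(\log(1/\varepsilon))$ examples and $\mathrm{polylog}(1/\varepsilon)$ arithmetic operations (Theorem 1). The constants depend on the teacher. The exponential form is optimal when a constant fraction of the pool is kept (Proposition 2).
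2. **Polynomial time learning of two-layer networks.** For bounded, anti-concentrated inputs, a score computed from any two-layer probe lets gradient descent nearly match that probe's margin error in polynomial time (Theorem 3). No nondegeneracy is needed, and the labels are arbitrary.
3. **An exponential saving from very light pruning.** For noiseless smoothed parities, deleting an inverse polynomial fraction of the data turns a task that is exponentially hard for statistical queries into one that gradient descent solves in polynomial time (Corollary 4).

Nothing is synthesized, relabeled, reweighted or ordered, and one pruned dataset serves most random seeds.

## 2 Background and related work

### 2.1 Theories of data pruning

Following [1], precise asymptotics have been obtained for selection with linear and generalized linear models [5, 6, 7], and limits have been proved for score-based pruning [4]. Hanneke et al. [8] study optimal subsets for empirical risk minimizers. Ma et al. [9] showed that a selector who knows the target can beat the full sample in simple estimation problems; see also [10]. In these works the learner is an explicit estimator or an exact minimizer, so the difficulty of training a hidden layer does not arise.

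### 2.2 Choosing data to make training tractable

Parities and other low-dimensional targets become easy under suitably biased inputs [12, 13]. The closest work to Theorem 3 is by Medvedev et al. [11]. Building on [14], they show that every polynomial-size circuit can be learned from a target-dependent training distribution by SGD on a specially constructed network. They ask whether standard networks suffice [11, Open Question 3.3].

Theorem 3 gives such a result for two-layer targets, under margin and anti-concentration assumptions. It also meets a constraint absent from [11]: the training distribution must come from deleting examples, so it cannot put appreciable mass on designed inputs that the pool would never contain. Other ways of steering gradient descent use synthetic examples [15], or control the order of examples while observing the model or a surrogate [16, 17].

### 2.3 Tools from elsewhere

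Learning features in a few large steps follows [18, 19], and the near-freezing of the hidden layer afterwards is a form of lazy training [20]. Exponentially accurate random subset sums go back to Lueker [22] and were applied to weight pruning in [25]. Our Fourier proof follows the method of [23, 24]. The dichotomy in App. C is in the spirit of the hard-core lemma [21], and the convergence argument there adapts the perceptron proof [26, 27]. The new ingredient is a way of arranging natural examples in slabs so that randomly initialized neurons acquire the teacher's weights.

## 3 A theory of data pruning for two-layer networks

Write $z=(x,1)\in\mathbb R^{d+1}$, $(t)_+=\max(t,0)$ and $\sigma(t)=1/(1+e^{-t})$. The teacher and student are

$$T(x)=\sum_j c_j\,(u_j\cdot z)_+,\qquad F(x)=\sum_{i=1}^m a_i\,(J_i\cdot z)_+,\qquad J_i=(w_i,b_i).$$

Labels are $\pm1$, and the test error is $\varepsilon=\Pr[yF(x)\le0]$ under the unpruned distribution. The pruner receives $P$ i.i.d. examples and keeps $n$ of them. Compute is counted in exact arithmetic operations.

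**The training recipe.** Given a scale $Q$, initialize

$$a_i=Q^{-1}\bar a_i,\qquad w_i=Q^{-5}\bar w_i,\qquad b_i=Q^{-4}\bar b_i,$$

where the barred entries are independent standard Gaussians, called the *seed*. Run full-batch gradient descent on all parameters with step sizes

$$Q^{-3},\quad Q^{2},\quad\underbrace{\eta,\ \dots,\ \eta}_{M\text{ steps}}.$$

The derivative of $(t)_+$ at zero is taken to be zero.

**Pruning can write the teacher into the gradient.** While the output is near zero, neuron $i$ moves in the direction

$$a_i\sum_{\text{kept}}yz\,\mathbf 1\{J_i\cdot z>0\}.$$

Initially, a neuron with positive bias is active on every retained example. The first step therefore aligns all such neurons with one direction $p$, and their random biases spread them over parallel hyperplanes $p\cdot x=t$. In the second step, each neuron is overwritten by the sum of $yz$ over the examples on its side of its hyperplane.

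The pruner cuts the input space into slabs along $p$ and arranges for these partial sums to be proportional to $u_1,\dots,u_k$. It does not need to know which neuron will read which sum.

**Hard examples make this possible.** Suppose the labels in a slab are not linearly separable, and fit a logistic regression there. Keep each example with probability equal to the error of the predicted probability, which is the EL2N score [3] up to a constant. By stationarity, the retained examples have $\mathbb E[yz]=0$. Tilting the regression slightly then produces any small value of $\mathbb E[yz]$ (Lemma 5).

## 4 Data pruning gives exponential scaling for gradient descent

In this section $x\sim\mathcal N(0,I_d)$ and $y=\operatorname{sign}T(x)$, which is the model of [1] with a hidden layer added. The teacher has a constant unit $u_0=(0,1)$ and $k$ hidden units whose hyperplanes $u_j\cdot z=0$ are distinct.

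These hyperplanes cut $\mathbb R^d$ into open *cells*, on each of which $T$ is affine. A nonempty zero set of $T$ within a cell is a *facet* of the decision boundary.

**Definition.** The teacher is *nondegenerate* if:

- **(N0)** It does not vanish identically on any cell.
- **(N1)** Its boundary has a *crease*. This is a zero of $T$ that lies on exactly one hyperplane, such that the gradients of $T$ in the two adjacent cells are linearly independent.
- **(N2)** Its boundary determines its output weights. That is, every function $\gamma\cdot z+\sum_jh_j(u_j\cdot z)_+$ that vanishes on all facets is a multiple of $T$.

For example, a teacher is nondegenerate if its $k$ hidden weight vectors in $\mathbb R^d$ are linearly independent, $c_0,\dots,c_k$ are nonzero, and each sign occurs at least twice among $c_1,\dots,c_k$ (App. B.5).

**Theorem 1 (exponential scaling).** *Let $d\ge3$ and let $T$ be nondegenerate. Fix $\delta\in(0,1)$ and a width*

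$$m\ge8(k+1)\log\big(4(k+1)/\delta\big).$$

*There is $c=c(T,m,\delta)>0$ such that, with probability tending to one as $P\to\infty$, the pool contains a subset $S$ of $n\ge cP$ examples with the following property.*

*Run the recipe on the loss $\frac12\sum_S(y-F(x))^2$ with $Q=e^n$, $M=\lceil n\log n\rceil$ and $\eta=1/(MQ^2)$. With probability at least $1-\delta$ over the seed, the final network has test error*

$$\varepsilon\le e^{-cn}.$$

Apart from its width, the student uses no knowledge of the teacher. To reach error $\varepsilon$, a pool of size $O(\log(1/\varepsilon))$ suffices. Training then takes $O(\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ operations.

**Random data obeys a power law, and exponential scaling is the limit.**

**Proposition 2.** *Let $T$ be nondegenerate, and consider the teachers $T+t$ for $t$ in a sufficiently small interval around zero. There is $c>0$ such that:*

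*(a) Every learner given $n$ random examples has expected error at least $c/n$ for some $t$.*

*(b) Every learner given an unordered subset of a pool of size $P$ has expected error at least $c\,3^{-P}$ for some $t$, even if the pruner knows $t$.*

For margin-based pruning, [1] found that a fixed retained fraction eventually returns to a power law. Theorem 1 keeps a fraction bounded away from zero and remains exponential. It does so by choosing the examples jointly, so that their sampling fluctuations cancel.

## 5 Data pruning makes two-layer networks learnable in polynomial time

Theorem 1 fixes the teacher and lets the error go to zero. We now control the dependence on the task, for general input distributions and imperfect probes. A single integer $N$, larger than an absolute constant, bounds all parameters:

- **(A1)** The inputs satisfy $|x|\le1$ and $d\le N$. Moreover, $\Pr[|\gamma\cdot z|\le t]\le Nt$ for all unit vectors $\gamma$ and all $t>0$.
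- **(A2)** The probe $T=\sum_{j=1}^kc_j(u_j\cdot z)_+$ has $k\le N$, $|u_j|=1$ and $\sum_j|c_j|\le1$. Its margin error $\varepsilon_0=\Pr[yT(x)<1/N]$ is at most $1/2$.

The learner makes two runs of gradient descent on the average hinge loss $(1-yF)_+$ and returns the iterate with the fewest training errors. The first run is the recipe. The second is a *lazy run*, which starts from $a_i=Q^{-1}\bar a_i$ and $J_i=Q(\bar w_i,N\bar b_i)$ and takes only the $M$ steps of size $\eta$. The numbers $m,Q,M,1/\eta$ are fixed polynomials in $N$.

**Theorem 3 (polynomial time learning).** *Assume (A1) and (A2). From the weights of $T$ and $\mathrm{poly}(N)$ held-out examples, one can compute in $\mathrm{poly}(N)$ time a score $s(x,y)\in[0,1]$ with the following property.*

*Keep each example of a pool of size $\mathrm{poly}(N)$ independently with probability $s(x,y)$. With overall probability $1-O(1/N)$, the learner returns, in $\mathrm{poly}(N)$ time, a network with*

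$$\varepsilon\le\varepsilon_0+1/N.$$

**The saving can be exponential.** Let $\chi$ be uniform on $\{\pm1\}^d$, and let $U$ be independent and uniform on $[-\frac1{2d},\frac1{2d}]^d$. The *smoothed parity* on a set $I$ has

$$x=\frac{\chi+U}{2\sqrt d},\qquad y=\prod_{i\in I}\chi_i.$$

Since $U$ is independent noise, learning it is equivalent to learning an ordinary parity. On random data, statistical query algorithms need $2^{\Omega(d)}$ queries or tolerance $2^{-\Omega(d)}$ [29]. With random label flips, this is the problem of learning parity with noise, which is conjectured to have no polynomial time algorithm [30].

**Corollary 4.** *Let $2\le|I|<d$ and $N\ge Cd^2$, for a large absolute constant $C$.*

*(a) For the smoothed parity on $I$, there is a score with $s\ge1-1/N$ everywhere under which the learner of Theorem 3 reaches error at most $1/N$ with probability $1-O(1/N)$.*

*(b) If labels are flipped independently with probability $0.1$, the score of Theorem 3 gives error at most $0.1+1/N$ with the same probability.*

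## 6 Discussion

**Summary.** Given the teacher's weights, deleting examples is enough to guide gradient descent on a two-layer network from a random start. For nondegenerate teachers on Gaussian inputs, this gives exponential scaling. For bounded, anti-concentrated inputs, it gives polynomial time learning up to the probe's margin error.

**Limitations.** Both theorems need the weights of a teacher or probe. They transfer the result of a hard computation, and do not make that first computation easier. In Theorem 1 the error is far below what the pool alone supports, so the extra information comes from the teacher.

The rate in Theorem 1 is not explicit, its hyperparameters span an exponential range, and we give no way to find its subset other than exhaustive search. The polynomials in Theorem 3 have large degree. The two theorems use different losses and subsets, and we do not obtain both guarantees at once. The opening steps of the recipe are essential to our proofs, and deeper networks are not covered.

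**Ethical considerations.** Corollary 4 shows that a few deletions can change what a network learns while every remaining example is authentic. Auditing examples one at a time would not reveal such an intervention.

**Outlook: foundation datasets as stored computation.** In [1], the cost of pruning is repaid because the dataset is smaller. Our results give a second source of savings: a pruned dataset can spare each later student a search that is believed to take superpolynomial time. It would be useful to know whether practical pruning metrics already act in this way.

# Appendix

## A Controlling sums by deleting examples

**Lemma 5 (tilting).** *Let $\mu$ be a measure of mass at most one, $\xi$ a bounded vector-valued function, and $\|\cdot\|$ a norm with dual $\|\cdot\|_*$. Suppose that $r>0$, that $\int(\lambda\cdot\xi)_+\,d\mu\ge r\|\lambda\|$ for all $\lambda$, and that $\|v\|_*\le r/2$. Then*

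$$\Phi(\lambda)=\int\log(1+e^{\lambda\cdot\xi})\,d\mu-\lambda\cdot v$$

*has a minimizer. It satisfies $\|\lambda\|\le2/r$ and $\int\sigma(\lambda\cdot\xi)\,\xi\,d\mu=v$.*

*Proof.* We have $\Phi(\lambda)\ge r\|\lambda\|/2$ and $\Phi(0)<1$. So a minimizer exists in the stated ball, and the gradient vanishes there. ∎

**Lemma 6 (subset sums).** *Let $\Xi$ be a bounded random vector in $\mathbb G=\mathbb Z^L\times\mathbb R^D$, with $D\ge1$, and let $\mathbb T=[-\pi,\pi]^L\times\mathbb R^D$. Assume:*

*(a) $\mathbb E(\lambda\cdot\Xi)_+>0$ for all $\lambda\ne0$.*

*(b) For some $\kappa_0>0$, $\mathbb E[1-\cos(t\cdot\Xi)]\ge\kappa_0\min(|t|^2,1)$ for all $t\in\mathbb T$.*

*Then there are $r,c>0$ such that $P$ independent copies satisfy the following with probability tending to one. For every $v\in\mathbb G$ with $|v|\le rP/2$, some subset $S$ has $|\sum_{i\in S}\Xi_i-v|\le e^{-cP}$.*

*Proof.* By (a), compactness of the sphere and the uniform law of large numbers, the empirical measure satisfies the hypothesis of Lemma 5 for some fixed $r>0$, with probability tending to one. Apply that lemma to $v/P$. It gives probabilities $s_i$ with $\sum_is_i\Xi_i=v$ and $s_i(1-s_i)\ge\kappa$, where $\kappa>0$ is a constant.

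Put each $i$ in $S$ independently with probability $s_i$. Write $X=\sum_S\Xi_i-v=(X_1,X_2)\in\mathbb G$, and let $\psi$ be its characteristic function given the pool. The $i$th factor of $\psi$ has squared modulus $1-2s_i(1-s_i)(1-\cos t\cdot\Xi_i)$. Hence

$$|\psi(t)|\le\Psi(t):=\prod_i\big(1-\kappa(1-\cos t\cdot\Xi_i)\big),\qquad \mathbb E\Psi(t)\le e^{-\kappa\kappa_0P\min(|t|^2,1)}.$$

The function $\Psi$ does not depend on $v$. Set $\epsilon=e^{-\kappa\kappa_0P/(2D)}$. By Fourier inversion, for a constant $C>0$,

$$\mathcal I:=\mathbb E_S\Big[\mathbf 1\{X_1=0\}\,e^{-|X_2|^2/(2\epsilon^2)}\Big]=C\epsilon^D\int_{\mathbb T}\psi(t)\,e^{-\epsilon^2|t_2|^2/2}\,dt.$$

*Low frequencies.* Each factor of $\psi$ is the characteristic function of a bounded centered variable, so its argument is $O(|t|^3)$ for small $t$. Thus $\operatorname{Re}\psi\ge0$ on $|t|\le P^{-2/5}$ when $P$ is large. Also $\operatorname{Re}\psi\ge1/2$ on $|t|\le1/P$. So $|t|\le P^{-2/5}$ contributes at least $c'P^{-D}$ to the integral.

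*High frequencies.* The contribution of $|t|>P^{-2/5}$ is bounded by the corresponding integral of $\Psi$, whose expectation is

$$O\big(e^{-\kappa\kappa_0P^{1/5}}+\epsilon^{-D}e^{-\kappa\kappa_0P}\big)=o(P^{-D}).$$

By Markov's inequality, with probability tending to one, $\mathcal I\ge c''\epsilon^DP^{-D}$ for all $v$ simultaneously. Some outcome $S$ then has $X_1=0$ and $|X_2|^2\le2\epsilon^2\log(1/\mathcal I)=O(\epsilon^2P)$. ∎

## B Exponential scaling: detailed derivations

### B.1 Problem setup

Constants $c,C$ may depend on $T,m,\delta$, but not on $P$. Rescale each $u_j$, adjusting $c_j$, so that its last coordinate lies in $\{0,\pm1\}$. Write

$$\phi(x)=\big((u_j\cdot z)_+\big)_{j=0}^k,\qquad T=\mathbf c\cdot\phi.$$

Because the hyperplanes are distinct, the coordinates of $x$ and of $\phi$ together are linearly independent functions.

**The direction.** Let $x_0$ be a crease. Since $d\ge3$, there is a unit vector $p$ orthogonal to both adjacent gradients. Their difference is a nonzero normal to the hyperplane through $x_0$. So for small $t$, the point $x_0+tp$ is a crease between the same two cells. Each of these cells contains a facet that accumulates at these points. Call these two non-parallel facets the *crease facets*.

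Slide $x_0$ along $p$ so that no facet lies in $\{p\cdot x=t_0\}$, where $t_0=p\cdot x_0$. Then fix $\tau>0$ so small that $x_0+tp$ is such a crease for $|t|\le3\tau$, and every facet has a point with $|p\cdot x-t_0|>2\tau$.

**Good seeds.** Put $X_i=|\bar b_i|/(\Lambda|\bar a_i|)$. Choose $\Lambda>0$ with $\Lambda t_0\in\mathbb Z$, so large that $\Pr[X_i\ge\tau]\le\delta/(4m)$. Choose

$$\tau=\xi_0>\xi_1>\dots>\xi_{k+1}=0$$

so that the intervals $(\xi_{j+1},\xi_j)$ are equally likely under $X_i$.

A neuron has *type* $j\in\{0,\dots,k\}$ if $\bar a_i,\bar b_i>0$ and $X_i\in(\xi_{j+1},\xi_j)$. Each type has probability at least $1/(8(k+1))$. A seed is *good* if:

1. Every $X_i$ is less than $\tau$.
2. Every type occurs.
3. Every $X_i$ is at distance more than $2w$ from every $\xi_l$.
4. All $|\bar a_i|$ and $|\bar b_i|$ lie in $[1/C,C]$, and all $|\bar w_i|$ are at most $C$.

For small $w\in(0,\tau)$ and large $C$, each condition fails with probability at most $\delta/4$. For the second condition this uses the assumed width.

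**The regions.** Take $w$ small enough that the following open regions are disjoint:

$$R_0=\{p\cdot x<t_0-2\tau\},\qquad R_{k+2}=\{p\cdot x>t_0+2\tau\},$$

$$R_l=\{|p\cdot x-(t_0-\xi_l)|<w\}\qquad(1\le l\le k+1).$$

By construction they have this property:

**(G)** Every region meets both crease facets, and every facet meets some region.

The teacher takes both signs on $R_{k+2}$. Multiply it by a positive constant so that it takes every value in $[-2,2]$ there. This does not change the labels.

### B.2 The sums that the pruner controls

For $x\in\bigcup_lR_l$ with $|x|\le R$, define

$$\Xi(x)=\Big(\big(\mathbf 1_{R_l}(x)\,yz\big)_{l=0}^{k+2},\ \ (y-T(x))\,\phi(x)\Big),$$

and set $\Xi(x)=0$ otherwise. The first block will set the hidden weights, and the second will set the output weights. The $k+3$ coordinates $\mathbf 1_{R_l}y$ are integers. Denote the remaining coordinates by $\Xi'$.

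**Lemma 7.** *For large $R$, the vector $\Xi$ satisfies (a) and (b) of Lemma 6.*

*Proof of (a).* First take $R=\infty$. Suppose that $\lambda=((\gamma_l),h)$ satisfies $\lambda\cdot\Xi\ge0$ almost everywhere. Since $y-T=y(1-|T|)$, this says

$$y\,\big[\gamma_l\cdot z+(1-|T|)\,h\cdot\phi\big]\ge0\quad\text{on }R_l.\tag{1}$$

The bracket is continuous, and $y$ changes sign across each facet. So $\gamma_l\cdot z+h\cdot\phi$ vanishes on the part of any facet inside $R_l$. It is affine on each cell, so it vanishes on the whole of every facet that meets $R_l$.

By (G), $(\gamma_l-\gamma_{l'})\cdot z$ vanishes on both crease facets. These are not parallel, so all the $\gamma_l$ equal one vector $\gamma$. By (G) and (N2), $\gamma\cdot z+h\cdot\phi=\beta T$ for some $\beta$.

Linear independence now gives $\gamma=(0,-\alpha)$ and $h\cdot\phi=\beta T+\alpha$ for some $\alpha$. Inequality (1) becomes

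$$\beta|T|(1-|T|)-\alpha T\ge0.$$

Evaluating at $T=\pm1$ gives $\alpha=0$. Evaluating at $T=1/2$ and $T=2$ gives $\beta=0$. Hence $\lambda=0$.

Applying this to $-\lambda$ proves (a) for $R=\infty$. Each unit $\lambda$ therefore satisfies (a) for some finite $R$, and the condition is open in $\lambda$. By compactness, one $R$ works for all.

*Proof of (b).* Call a *piece* the intersection of a region, a cell, and one of the sets $\{T>0\}$, $\{T<0\}$. For $R=\infty$, the vector $\Xi'$ is polynomial on each piece, and the integer coordinates are constant there.

We claim that $t_2\cdot\Xi'$ is constant on every piece only if $t_2=0$. Write $t_2=((\gamma_l),h)$, now with $\gamma_l\in\mathbb R^d$. Take a facet that meets $R_l$, and let $\psi$ be the affine function equal to $h\cdot\phi$ on its cell. Constancy on the two sides of the facet gives the polynomial identities

$$\pm(\gamma_l+\nabla\psi)-\nabla(T\psi)=0.$$

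So $T\psi$ is constant on the cell. It vanishes on the facet, so $\psi=0$, and then $\gamma_l=0$. By (G), all $\gamma_l$ are zero and $h\cdot\phi$ vanishes on every cell that contains a facet. By (N2) and (N0), $h=0$. This proves the claim.

By compactness, there are finitely many small cubes inside the pieces with the following property. For every $t_2$, some partial derivative of $t_2\cdot\Xi'$ has absolute value between $c|t_2|$ and $C|t_2|$ throughout one of the cubes. Enlarge $R$ to contain them.

Along each segment of that cube in that coordinate direction, the phase $t\cdot\Xi$ is monotone and sweeps an interval of length at least $c|t_2|$. The integral of $1-\cos$ over an interval of length $\ell$ is at least $\ell-2|\sin(\ell/2)|\ge c\min(\ell^3,\ell)$. The Gaussian density is bounded below on the cubes, so a change of variables gives

$$\mathbb E[1-\cos(t\cdot\Xi)]\ge c\min(|t_2|^2,1).$$

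This proves (b) when $|t_2|\ge c_1|t_1|$, for any fixed $c_1>0$.

Otherwise, let $t_{1,l}$ be the coordinate of $t_1$ of largest absolute value. If $c_1$ is small, then on $R_l\cap\{|x|\le R\}$ we have

$$\tfrac12|t_{1,l}|\le|t\cdot\Xi|\le\tfrac32|t_{1,l}|\le\tfrac32\pi.$$

So $1-\cos(t\cdot\Xi)\ge c|t|^2$ on a set of positive probability. ∎

### B.3 Choosing the subset

Let $q=\Lambda(p,-t_0)$, and define

$$g_0=q,\qquad g_{j+1}=u_j\ \ (0\le j\le k),\qquad g_{k+2}=q+u_0,\qquad g_{k+3}=0.$$

All these vectors have integer last coordinates, so $v^*=\big((g_l-g_{l+1})_l,\,0\big)$ lies in $\mathbb G$.

Among the first $\lfloor\rho P\rfloor$ examples, keep all those with $\Xi\ne0$. Their sum has norm at most $C\rho P$. For a small constant $\rho$, Lemma 6 applies to the rest of the pool, with target $v^*$ minus this sum. Add the resulting examples, omitting any with $\Xi=0$. Call the combined set $S$, and let $n=|S|$.

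Write $\mathcal E$ for any quantity bounded by $e^{-cn}$ for large $n$. With probability tending to one,

$$\sum_{S\cap(R_l\cup\dots\cup R_{k+2})}yz=g_l+\mathcal E\quad\text{for all }l,\qquad\qquad\sum_S(y-T)\phi=\mathcal E.\tag{2}$$

By (a), the coordinates of $\phi$ are linearly independent on $\{\Xi\ne0\}$. The law of large numbers for the first block, together with $|x|\le R$, therefore gives

$$n\ge cP,\qquad cn\,I\preceq\Sigma:=\sum_S\phi\phi^\top\preceq Cn\,I.\tag{3}$$

The set $S$ was chosen without reference to the seed.

### B.4 Gradient descent on the subset

Fix a good seed. A neuron with $\bar b_i<0$ is inactive on all of $S$, so it never moves. Its contribution to $F(x)$ is $O(Q^{-5}|z|)$ for every $x$. We now consider only neurons with $\bar b_i>0$.

**First step.** These neurons are active on all of $S$, and $F=O(Q^{-5})$ there. By (2), after the first step,

$$Q^4J_i=(0,\bar b_i)+\bar a_iq+\mathcal E,\qquad Qa_i=\bar a_i+\mathcal E.$$

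**Second step.** We still have $F=O(Q^{-5})$ on $S$. There we also have

$$Q^4J_i\cdot z=\Lambda|\bar a_i|\,\big(X_i+\operatorname{sign}(\bar a_i)(p\cdot x-t_0)\big)+\mathcal E.$$

For a good seed, the main term is bounded away from zero on the regions.

A neuron of type $j$ is thus active exactly on $R_{j+1},\dots,R_{k+2}$, where $yz$ sums to $u_j+\mathcal E$. A neuron with $\bar a_i<0$ is active exactly on $R_0,\dots,R_{k+1}$, where $yz$ sums to $g_0-g_{k+2}+\mathcal E=-u_0+\mathcal E$. Assign type $0$ to these neurons as well, and write $j(i)$ for the type of neuron $i$.

The step of size $Q^2$ changes $a_i$ by $O(nQ^{-2})$. After it,

$$Q^{-1}J_i=|\bar a_i|\,u_{j(i)}+\mathcal E,\qquad Qa_i=\bar a_i+\mathcal E.\tag{4}$$

**Remaining steps.** Put $\tilde J=J/Q$ and $\tilde a=Qa$, so that $F=\sum_i\tilde a_i(\tilde J_i\cdot z)_+$ on $S$. The updates are

$$\Delta\tilde a_i=\frac1M\sum_S(y-F)(\tilde J_i\cdot z)_+,\qquad \Delta\tilde J_i=\frac{\tilde a_i}{MQ^4}\sum_S(y-F)\,z\,\mathbf 1\{\tilde J_i\cdot z>0\}.$$

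Assume inductively that $|\tilde a|\le n$. Then the total movement of $\tilde J$ is at most $\mathrm{poly}(n)/Q^4$, so the first relation in (4) persists.

Let $H$ be the matrix whose $i$th row has the single nonzero entry $|\bar a_i|$, in column $j(i)$. Every type occurs, so $G=H^\top H$ is diagonal with entries in $[c,C]$. Put $e=H^\top\tilde a-\mathbf c$. By (2), $\sum_Sy\phi=\Sigma\mathbf c+\mathcal E$. Therefore, with errors uniform over the steps,

$$\Delta\tilde a=-\frac1MH\Sigma e+\mathcal E,\qquad e\ \mapsto\ \Big(I-\frac1MG\Sigma\Big)e+\mathcal E.$$

In the variable $G^{-1/2}e$, the iteration matrix is $I-M^{-1}G^{1/2}\Sigma G^{1/2}$. It is symmetric. By (3) and $M/n\to\infty$, its eigenvalues lie in $[0,1-cn/M]$. So after $t\le M$ steps,

$$|e|\le C(1-cn/M)^t+\mathcal E.$$

Summing $|\Delta\tilde a|\le C(n/M)|e|+\mathcal E$ gives $|\tilde a|=O(1)$, which closes the induction. At $t=M$ we have $e=\mathcal E$. Hence

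$$|F(x)-T(x)|\le e^{-cn}|z|\quad\text{for all }x.$$

By (N0), $T$ is a nonzero affine function on each of finitely many cells, so $\Pr[|T|\le t]\le Ct$. The test error is at most

$$\Pr[|T|\le ne^{-cn}]+\Pr[|z|>n],$$

which is exponentially small in $n$. This proves Theorem 1. ∎

### B.5 Examples and lower bounds

**The example of Section 4 is nondegenerate.** The values $v_j=u_j\cdot z$, $1\le j\le k$, range freely over $\mathbb R^k$, so the cells correspond to orthants. Condition (N0) follows from $c_0\ne0$.

After any one unit is removed, the remaining coefficients have both signs. So $T$ has a zero with $v_1=0$ and all other $v_j>0$, and this is a crease. For the same reason, there are facets in the positive orthant and in each orthant with exactly one negative coordinate.

Let $\psi$ be as in (N2). On the positive orthant it is a multiple of $T$. After subtracting that multiple, it has the form $\sum_jh_j(-v_j)_+$. The facet on which only $v_j$ is negative then forces $h_j=0$.

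**Proof of Proposition 2.** Near zero, the law of $T(x)$ has a density bounded above and below. So the teachers $T+t$ and $T+t'$ disagree with probability $\Theta(|t-t'|)$.

(a) Take $|t-t'|=c/n$ with $c$ small. With probability at least $1/2$, both teachers give the sample the same labels. On this event, the learner's errors for the two teachers sum to $\Omega(1/n)$.

(b) Draw $t$ uniformly. Given the pool's inputs and the learner's randomness, there are at most $3^P$ labeled subsets, and hence at most $3^P$ possible outputs. Each output has error below $\varepsilon$ only for a set of $t$ of diameter $O(\varepsilon)$. So the error is $\Omega(3^{-P})$ with probability at least $1/2$. ∎

## C Polynomial time learning: detailed derivations

### C.1 Problem setup

Constants in this appendix are absolute. Let $\mu$ be the data distribution restricted, without normalization, to $\{yT\ge1/N\}$. Its mass is at least $1/2$, and the score will be zero outside this set. Put

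$$r=N^{-8},\qquad\rho=N^{-11},\qquad\zeta=\rho/N^2,\qquad\delta=\rho^2/N^5.$$

Choose $m$, then $B$, then $P$ as sufficiently large powers of $N$. Set

$$Q=B^3,\qquad\eta=1/(32B^7),\qquad M=128B^6.$$

With probability $1-O(1/N)$, the seed of each run has Euclidean norm at most $B/(9N)$. We assume this from now on, and we use $|z|\le2$ throughout.

### C.2 Computing the score

For a slab $R=\{t<p\cdot x\le t'\}$, define its distance from linear separability by

$$h(R)=\min_{\|\gamma\|_\infty=1}\int_R(-y\,\gamma\cdot z)_+\,d\mu.$$

Take endpoints on a grid of spacing $r/N^2$ in $[-1,1]$. The function $h$ is monotone in $R$. By (A1), adding one grid interval raises it by at most $r$.

Call a unit vector $p$ *flat* if $[-1,1]$ splits into at most $k+1$ grid slabs, each with $h\le4r$.

Draw $N$ uniformly random directions. For each, estimate $h$ on all grid slabs to within $r$. Polynomially many held-out examples suffice, by Hoeffding's inequality and a net of the cube. Each empirical minimum is computed by $2(d+1)$ linear programs, one for each face of the cube.

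Scan from left to right, closing a slab as soon as its estimate reaches $2r$. A closed slab has $r\le h\le4r$, and an unclosed remainder has $h\le3r$. There are two cases.

**Case 1: no direction closes $k+1$ slabs.** Set $s=1$ on $\{yT\ge1/N\}$. In this case all $N$ sampled directions are flat. If fewer than half of all directions are flat, this has probability at most $2^{-N}$. So we may assume that at least half are flat.

**Case 2: some direction $p$ closes $k+1$ slabs.** Merge everything that remains into the last of them. This gives slabs $R_0,\dots,R_k$ with $h(R_j)\ge r$, separated by thresholds $t_1<\dots<t_k$. Put

$$g_0=(p,-2),\qquad g_j=u_j\ \ (1\le j\le k),\qquad g_{k+1}=0.$$

On $R_j\cap\{yT\ge1/N\}$, set

$$s=s_0+s_1\,\sigma(\lambda_j\cdot yz),\qquad(s_0,s_1)=(\rho,\tfrac12),$$

where $\lambda_j$ is chosen so that

$$\Big|\int_{R_j}s\,yz\,d\mu-\rho(g_j-g_{j+1})\Big|\le\delta\rho/N.\tag{5}$$

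The left side of (5) is zero when $\int_{R_j}\sigma(\lambda_j\cdot yz)\,yz\,d\mu$ equals

$$v_j=\frac1{s_1}\Big(\rho(g_j-g_{j+1})-s_0\int_{R_j}yz\,d\mu\Big).$$

Since $\|v_j\|_1\le12\rho\sqrt{N+1}\le r/2$, Lemma 5 gives an exact solution with $\|\lambda_j\|_\infty\le2/r$.

The objective $\Phi$ is convex with a $1$-Lipschitz gradient, so $|\nabla\Phi|^2\le2(\Phi-\min\Phi)$. Its gradient has bounded unbiased estimates from held-out examples. Projected stochastic gradient descent on the cube $\|\lambda\|_\infty\le2/r$ therefore achieves (5) for all $j$ in $\mathrm{poly}(N)$ time, with probability $1-O(1/N)$.

**The retained sample.** In both cases the expected retained fraction $f=\int s\,d\mu$ lies in $[\rho/2,1]$. Given their number, the retained examples are i.i.d. from $\mathcal D'=s\mu/f$. Write $\hat{\mathbb E}$ for their average, and put

$$\omega=\rho/f\in[\rho,2],\qquad V(J)=\hat{\mathbb E}\big[yz\,\mathbf 1\{J\cdot z>0\}\big],\qquad W(J)=\frac1\rho\int s\,yz\,\mathbf 1\{J\cdot z>0\}\,d\mu.$$

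Halfspaces have VC dimension $d+1$, and two-layer ReLU classifiers of width $m$ have VC dimension $O(md\log(md))$ [28]. By uniform convergence, with probability $1-O(1/N)$:

- **(U1)** $|V(J)/\omega-W(J)|\le\delta$ for all $J$.
- **(U2)** For every student, the training error is within $\zeta$ of the error under $\mathcal D'$.

### C.3 The small steps

**Lemma 8.** *Suppose the small steps start from $|a|\le1$ and $J=Q\tilde J$ with $\|\tilde J\|_F\le B$. Suppose that for some $a^*$ with $|a^*|\le B$, the function $F^*=\sum_ia_i^*(\tilde J_i\cdot z)_+$ has training hinge loss at most $\zeta'$, where $\zeta'\ge1/B$. Then some iterate has training error at most $3\zeta'$.*

*Proof.* At step $t$, let $\varphi_t(x)$ be the vector of hidden activations, and let $\iota_t=\mathbf 1\{yF_t<1\}$. The updates satisfy

$$a^{t+1}=a^t+\eta\,\hat{\mathbb E}[\iota_t\,y\,\varphi_t],\qquad\|J^{t+1}-J^t\|_F\le2\eta|a^t|.$$

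We show by induction that $|a^t|\le2$ and $\|J^t-J^0\|_F\le4\eta M=16/B$ for $t\le M$. While these bounds hold, $|\varphi_t|\le4B^4$. Also $\iota_t\,yF_t\le1$. Hence

$$|a^{t+1}|^2\le|a^t|^2+2\eta+16\eta^2B^8.$$

Summing over at most $M$ steps gives $|a^t|^2\le1+8/B+2\le4$, and the bound on $J$ follows.

Suppose that $\hat{\mathbb E}\iota_t>3\zeta'$ for all $t<M$. Let $u=a^*/B$, so that $|u|\le1$ and $u\cdot\varphi_0=B^2F^*$. Since $\iota_t\,yF^*\ge\iota_t-(1-yF^*)_+$,

$$u\cdot(a^{t+1}-a^t)\ge\eta\,(2\zeta'B^2-32/B)\ge\eta B.$$

Then $u\cdot a^M\ge-1+\eta BM=3$, which contradicts $|a^M|\le2$. ∎

### C.4 Case 2: the recipe learns the probe's features

By (5), $W(J)=g_0+O(\delta)$ whenever $J$ is active everywhere, and $W((p,-t_j))=u_j+O(\delta)$.

If $|J-(p,-t_j)|\le e$, the two activation indicators differ only where $|p\cdot x-t_j|\le2e$. By (A1),

$$|W(J)-W((p,-t_j))|\le4Ne/\rho.\tag{6}$$

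Let $\tilde J^0=Q^4J^0$, $\tilde J^1=Q^4J^1$, $\tilde J^2=J^2/Q$ and $\tilde a^t=Qa^t$. While $|F|<1$, the first two steps act on each neuron by

$$\tilde J^1=\tilde J^0+\tilde a^0V(\tilde J^0),\qquad\tilde a^1=\tilde a^0+Q^{-6}\,\tilde J^0\cdot V(\tilde J^0),$$

$$\tilde J^2=Q^{-5}\tilde J^1+\tilde a^1V(\tilde J^1),\qquad\tilde a^2=\tilde a^1+Q^{-1}\,\tilde J^1\cdot V(\tilde J^1).$$

Since $|V|\le2$, each step at most triples the norm of the rescaled parameters, which therefore stays below $B$. So $|F|\le2B^2Q^{-5}<1$ at times $0$ and $1$, as required. At time $2$, the norm conditions of Lemma 8 hold.

For each $j$, a given neuron satisfies

$$|\bar a_i-1|\le\delta,\qquad|\bar b_i-\omega(2-t_j)|\le\omega\delta$$

with probability $\Omega(\rho\delta^2)$. So with probability $1-O(1/N)$ there is such a neuron $i_j$ for every $j$.

This neuron is initially active everywhere, because $|\bar w_i|/Q\le B^{-2}<\bar b_i$. All terms with negative powers of $Q$ are $O(\omega\delta)$. By (U1),

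$$\tilde J^1_{i_j}=\omega\big((p,-t_j)+O(\delta)\big).$$

The functions $V$ and $W$ are unchanged by positive rescaling of their argument. So (U1) and (6) give

$$\tilde J^2_{i_j}=\omega\big(u_j+O(N\delta/\rho)\big).$$

Form $a^*$ by adding $Nc_j/\omega$ to coordinate $i_j$ for each $j$. Then $|a^*|\le N/\rho\le B$, and

$$|F^*-NT|=O(N^2\delta/\rho)\le\zeta.$$

Every retained example has $NyT\ge1$, so $F^*$ has hinge loss at most $\zeta$. By Lemma 8, the first run has an iterate with training error at most $3\zeta$. The returned network is at least as good on the training set, so by (U2) its error under $\mathcal D'$ is at most $4\zeta$.

Since $s\ge\rho$ on $\{yT\ge1/N\}$, its test error is at most $\varepsilon_0+4\zeta/\rho\le\varepsilon_0+1/N$.

### C.5 Case 1: the lazy run succeeds

**A piecewise linear fit.** Let $p$ be flat. On each of its slabs, choose $\gamma$ with $\|\gamma\|_\infty=1$ and $\int_R(-y\,\gamma\cdot z)_+\,d\mu<5r$. Taking the first valid partition and rational vectors in a fixed enumeration makes this choice measurable in $p$. Let $F_p=N^4\gamma\cdot z$ on each slab.

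The inequality $(1-N^4v)_+\le\mathbf 1\{|v|\le N^{-4}\}+2N^4(-v)_+$ and (A1) give

$$\int(1-yF_p)_+\,d\mu\le(N+1)(N^{-3}+10N^4r)=O(N^{-2}).$$

Taking successive differences, we can write, almost everywhere,

$$F_p=\sum_{j=0}^k(e_j\cdot z)\,\mathbf 1\{p\cdot x>t_j\},\qquad|e_j|\le N^5,\quad|t_j|\le1,$$

where $e_j$ and $t_j$ depend on $p$.

**Conversion to random features.** Let $\beta=N^{-10}$. Draw $g\sim\mathcal N(0,(1-\beta^2)I_d)$ and $\xi\sim\mathcal N(0,I_{d+1})$ independently, and put $p=g/|g|$. The event

$$\Omega=\{p\text{ is flat},\ 1/10\le|g|\le N\}$$

has probability at least $1/3$. On $\Omega$, define $K_j=|g|(p,-t_j)+\beta\xi$. Gaussian integration by parts gives

$$\mathbb E_\xi\Big[\frac{e_j\cdot\xi}{\beta}\,(K_j\cdot z)_+\Big]=(e_j\cdot z)\,\Pr_\xi[K_j\cdot z>0].$$

The events $K_j\cdot z>0$ and $p\cdot x>t_j$ differ only if $|p\cdot x-t_j|\le10\beta|\xi\cdot z|$. By (A1), this has probability $O(N\beta)$ over $x$ and $\xi$. So the sum over $j$ of the displayed expression is within $O(N^7\beta)=O(N^{-3})$ of $F_p$ in $L^1(\mu)$.

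The hinge loss is convex and $1$-Lipschitz. Therefore

$$\bar F(x)=\mathbb E\Big[\sum_j\frac{e_j\cdot\xi}{\beta}\,(K_j\cdot z)_+\ \Big|\ \Omega\Big]$$

has hinge loss $O(N^{-2})$ under $\mu$, and hence under $\mathcal D'$.

Let $\pi$ be the law of $(\bar w_i,N\bar b_i)$. Before conditioning on $\Omega$, the vector $g+\beta(\xi_1,\dots,\xi_d)$ is standard Gaussian. Given $g\in\Omega$ and $\xi_1,\dots,\xi_d$, the last coordinate of $K_j$ has law $\mathcal N(b,\beta^2)$ with $|b|\le N$. That law has density at most $3N/\beta$ relative to $\mathcal N(0,N^2)$. So the law of $K_j$ given $\Omega$ has a density $L_j\le9N/\beta$ relative to $\pi$.

Define

$$A(J)=\sum_jL_j(J)\ \mathbb E\big[e_j\cdot\xi/\beta\ \big|\ \Omega,\ K_j=J\big].$$

Then $\bar F(x)=\mathbb E_\pi[A(J)(J\cdot z)_+]$. The bound on $L_j$ and Jensen's inequality give $\mathbb E_\pi[A^2(1+|J|^2)]\le\mathrm{poly}(N)$.

**Finite width.** In the lazy run, the vectors $\tilde J_i=J_i/Q$ are i.i.d. from $\pi$. Put $a_i^*=A(\tilde J_i)/m$. Then

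$$\mathbb E|a^*|^2\le\mathrm{poly}(N)/m,\qquad\mathbb E\|F^*-\bar F\|^2_{L^2(\mathcal D')}\le\mathrm{poly}(N)/m.$$

So with probability $1-O(1/N)$, we have $|a^*|\le1$ and $F^*$ has hinge loss $O(N^{-2})$ under $\mathcal D'$. The function $F^*$ is bounded by $2B$ and is independent of the retained sample. By Hoeffding's inequality, its training hinge loss is also $O(N^{-2})$.

By Lemma 8 and (U2), the returned network has error $O(N^{-2})$ under $\mathcal D'$. Its test error is therefore at most $\varepsilon_0+1/N$. This completes the proof of Theorem 3. ∎

### C.6 Smoothed parities

We first check (A1). Let $\gamma=(u,b)$ be a unit vector. If $|u|\ge1/2$, then some $|u_i|\ge1/(2\sqrt d)$, and the noise $U_i$ alone bounds the density of $\gamma\cdot z$ by $4d^2$. Otherwise $|\gamma\cdot z|>1/3$ always. In both cases $\Pr[|\gamma\cdot z|\le t]\le8d^2t$.

For (A2), note that $2\sqrt d\sum_{i\in I}x_i$ is within $1/2$ of $\sum_{i\in I}\chi_i$. A triangular wave with slopes $\pm1$, applied to this sum, computes the parity with margin $1/2$. It uses at most $d+1$ units, with coefficients of size at most $2$ and weights of norm $O(d)$. After normalization the margin is $\Omega(d^{-2})$. So $\varepsilon_0=0$ without noise, and $\varepsilon_0=0.1$ with it. Theorem 3 now gives part (b) of Corollary 4.

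For part (a), let $p$ be a coordinate direction outside $I$, and cut it into $k+1$ slabs of equal probability. Since $|I|\ge2$, each slab has $\int_{R_j}yz\,d\mu=0$. Each has mass at least $1/(2N)$, so (A1) with $t=1/(4N^2)$ gives

$$h(R_j)=\frac12\min_{\|\gamma\|_\infty=1}\int_{R_j}|\gamma\cdot z|\,d\mu\ge\frac1{32N^3}\ge r.$$

Use the score of Case 2 with $(s_0,s_1)=(1-1/N,\,1/N)$. Now $v_j=N\rho(g_j-g_{j+1})$, which still satisfies $\|v_j\|_1\le r/2$. Thus (5) can be met with $s\ge1-1/N$, and App. C.4 applies unchanged. ∎
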